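# Cascade Windows in the Continuous Threshold Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which threshold disparities produce a cascade in the continuous threshold model (CTM) of Zhong and Leonard. For a chain of three clusters, these disparities form one bounded interval, possibly empty. Let the chain have $N$ agents, with $n$ in each end cluster. The interval is nonempty if $n\ge \nu N$ and empty if $n\le\nu(N-1)$, where $\nu=0.2708\ldots$. It shrinks to zero as $n/N\to1/2$, so a large disparity between large clusters can prevent a cascade. We then consider arbitrary graphs with a symmetry that reverses the threshold biases. A disparity below a constant times $\tau^{-3/2}$, where $\tau$ is a relaxation time of the graph, gives a continuous response at every level of social sensitivity. The exponent is optimal. Networks with two weakly linked communities have a cascade window with universal endpoints.

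## I. Introduction

Threshold models describe how a behavior spreads when each agent adopts it after enough of its neighbors have done so [1], [2]. Zhong and Leonard [3] introduced a version with continuous time and real states, the CTM, based on the decision dynamics of Gray et al. [4]. As the social sensitivity increases, a neutral equilibrium loses stability in a pitchfork bifurcation. A supercritical pitchfork gives a contained response. A subcritical one gives a jump, called a cascade.

Gray et al. observed the change from one kind of pitchfork to the other. Zhong and Leonard analyzed it for a chain of three clusters with sizes $n,N-2n,n$ and thresholds $\frac12-\epsilon,\frac12,\frac12+\epsilon$. They computed the cubic coefficient $\lambda_3$ along the curve of bifurcation points. Their Theorem 1 says that if $\lambda_3$ is positive somewhere, then it has at least two zeros and a transition to a cascade occurs. It leaves open which $(N,n)$ satisfy this hypothesis, how many transitions there are, and which $\epsilon$ give a cascade. From computations with $N=100$, they expected a cascade for all sufficiently large $n$ and $\epsilon$.

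Later work has studied cascades triggered by attention feedback [5], [6], exact continuous relaxations of the linear threshold model [7], and the range of validity of local reductions [8]. To our knowledge, those three questions have remained open. There is also an older analogue in the mean-field random-field Ising model, where opposing fields can make the transition discontinuous [9], [10]. The coupling there is all-to-all, so there is no bottleneck between the opposing groups.

We make two contributions. First, we answer the three questions. The window of disparities is determined for a larger class of chains, which may be sparse or weighted. Second, we prove conditions for and against a cascade on symmetric graphs that need have no regular cluster structure.

Section II defines a cascade. Section III reduces the equilibrium equations for a chain, and Section IV proves the main theorem. Section V treats general symmetric networks. Section VI gives an example.

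## II. Continuous Threshold Model

Let $A$ be the adjacency matrix of a connected undirected graph with nonnegative weights. Let $D$ be its degree matrix and $P=D^{-1}A$. Agent $i$ has threshold $\mu_i$ and bias $h_i=1-2\mu_i$. As in [3, Theorem 1], we use the sigmoid $\tanh$ and treat the social sensitivity $u\ge0$ as a bifurcation parameter. The CTM is
$$\dot x=D\big(\Psi(x)-x\big),\qquad \Psi(x)=uP\tanh x+h. \tag{1}$$

Functions and products of vectors are taken entrywise, and $\|\cdot\|$ is the maximum norm. We write $x>x'$ if $x\ge x'$ and $x\neq x'$, and $x\gg x'$ if every entry is larger.

The system is cooperative and irreducible, with bounded solutions. We use two standard properties of such systems [11]:

- If $x(0)>x'(0)$, then $x\gg x'$ at all positive times.
- A solution starting where $\Psi(x)\ge x$, or where $\Psi(x)\le x$, converges monotonically to an equilibrium.

Let $\Lambda(x)$ be the Perron root of $\Psi'(x)=uP\operatorname{diag}(\operatorname{sech}^2x)$. An equilibrium is linearly stable if $\Lambda<1$ and unstable if $\Lambda>1$. For $u\le1$ the equilibrium is unique, because $\Psi$ strictly decreases distances.

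The next lemma identifies where a small innovation takes the group. Its proof is the usual subsolution argument.

**Lemma 1.** *Let $x^\star$ be an equilibrium with $\Lambda(x^\star)>1$ and Perron vector $e\gg0$. Among the equilibria $x>x^\star$ there is a least one, $x^+$. It attracts every solution with $x^\star<x(0)\le x^+$. It lies in every $\Psi$-invariant subspace containing $x^\star$ and $e$.*

*Proof.* Choose $\eta_0>0$ with $\Psi(x^\star+\eta e)\gg x^\star+\eta e$ for $0<\eta\le\eta_0$. The iterates of $\Psi$ from $x^\star+\eta_0e$ increase to an equilibrium $x^+$, which lies in every such subspace.

An equilibrium $x>x^\star$ satisfies $x\gg x^\star$ by connectivity. The largest $\eta$ with $x\ge x^\star+\eta e$ exceeds $\eta_0$, since otherwise $x=\Psi(x)\gg x^\star+\eta e$. Hence $x\ge x^+$.

For $0<\eta\le\eta_0$, the solution from $x^\star+\eta e$ increases and stays below $x^+$, so it tends to $x^+$. The attraction claim follows by comparison. ∎

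Let $x^\star(u)$ be the *neutral branch* of equilibria, which starts at $x^\star(0)=h$ and is specified below for each class of networks. Put $u^c=\inf\{u:\Lambda(x^\star(u))>1\}$, and suppose that $\Lambda>1$ just above $u^c$. There is a **cascade** if
$$\liminf_{u\downarrow u^c}\|x^+(u)-x^\star(u)\|>0 .$$
The response is **contained** if this distance tends to zero. Since $x^+\ge x^\star$, a cascade is a jump in the average state, as in [3]. If $u^c=\infty$, there is no cascade.

**Lemma 2.** *Suppose that near $(x^\star(u^c),u^c)$ the equilibria in a subspace as in Lemma 1 are the points $x(\zeta,u)$ with*
$$\Phi(\zeta,u)=\ell_1(u)\zeta+\ell_3(u)\zeta^3+O(\zeta^5)=0 .$$
*Here $x$ and $\Phi$ are smooth, $x(0,u)=x^\star(u)$, $\partial_\zeta x(0,u^c)\gg0$, and $\ell_1$ has the sign of $\Lambda(x^\star)-1$. Then there is a cascade if $\ell_3(u^c)>0$, and a contained response if $\ell_3(u^c)<0$.*

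*Proof.* Take $u$ slightly above $u^c$. If $\ell_3>0$, then $\Phi$ has no nonzero root in a fixed neighborhood of $0$. So $x^+$ stays away from $x^\star$. If $\ell_3<0$, there is a root $\zeta\sim\sqrt{-\ell_1/\ell_3}$, and $x^\star<x^+\le x(\zeta,u)$. ∎

## III. Networks with Three Clusters

Let clusters 1, 2, 3 have biases $2\epsilon,-2\epsilon,0$. We allow any $\epsilon>0$. The network is a **chain** with parameters $\alpha\in(0,1)$ and $\beta\in(0,1]$ if:

- each agent in cluster 1 or 2 gives a fraction $\alpha$ of its edge weight to its own cluster and the rest to cluster 3;
- each agent in cluster 3 gives a fraction $\beta/2$ to each of clusters 1 and 2.

Put $a=\alpha/(1-\alpha)$ and, when $\beta<1$, $k=\beta/(1-\beta)$.

The networks of [3] are the **complete chains**. They have all edges, with unit weight, except those between clusters 1 and 2. With end clusters of size $n\ge2$ and $m=N-2n\ge1$,
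$$\alpha=\frac{n-1}{N-n-1}<\beta=\frac{2n}{N-1},\qquad a=\frac{n-1}{m},\qquad k=\frac{2n}{m-1}.$$

The neutral branch takes the values $(y^\star,-y^\star,0)$ on the three clusters, where $y^\star$ is the positive root of
$$y-\alpha u\tanh y=2\epsilon. \tag{2}$$
By convexity this root is unique, and $1-\alpha u\operatorname{sech}^2y^\star>0$. It is analytic in $u$ and increases from $2\epsilon$ to $\infty$.

The analysis rests on a rational parametrization of the bifurcation points. For $0<r\le1$, define
$$U=\frac1{1-\beta+\beta r},\qquad \rho=U(1-\alpha+\alpha r),\qquad s=\frac r\rho,\qquad t=ar,$$
$$\omega=\beta rU(1+t),\qquad B=3(1-s)(1+2t)-1,\qquad G=\omega\rho^2B. \tag{3}$$
We also use
$$X=\beta rU\le1,\qquad Y=\frac t{1+t},\qquad Z=\frac{2t}{1+2t},\qquad \delta=X-Y .$$
With $\partial=r\,d/dr$,
$$\partial\log U=-X,\qquad \partial\log\rho=-\delta,\qquad \partial\log s=1+\delta=\frac{1+\omega}{1+t}>0. \tag{4}$$
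For $r<1$, each of $\delta$, $\rho-1$ and $\omega-t$ has the sign of $\beta-\alpha$. Substitution also gives
$$\omega=\beta r(1+a)\rho,\qquad (1-s\rho)(\omega+\rho)=\rho(1-s)(1+t). \tag{5}$$

By (4), $s$ increases from $0$ to $1$. So $s=\operatorname{sech}^2y$ defines a decreasing bijection from $r\in(0,1]$ to $y\in[0,\infty)$. We regard all these quantities as functions of either variable. Set
$$E(y)=\tfrac12\big(y-\alpha U\tanh y\big),\qquad M=\sup_{0<r\le1}G .$$

The following reduction extends Propositions 1 and 2 of [3] to all chains. For complete chains, the coefficient in [3] is $\lambda_3=(N-1)(G-1)/3$.

**Proposition 1.** *Let $y^c=\inf\{y:E(y)>\epsilon\}$. If $y^c=\infty$, then $u^c=\infty$. Otherwise $u^c=U(y^c)$, and there is a cascade if $G(y^c)>1$ and a contained response if $G(y^c)<1$.*

*Proof.* Evaluate (3) at $y=y^\star$. The vector with cluster values $(\rho,\rho,1)$ is a positive eigenvector of $\Psi'(x^\star)$ with eigenvalue $u/U$. By (2),
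$$E(y^\star)-\epsilon=\tfrac12\alpha(u-U)\tanh y^\star .$$
Thus $\Lambda-1$ has the sign of $E(y^\star)-\epsilon$. Since $E(y)<y/2$ for $y>0$, a finite $y^c$ lies in the range of $y^\star$. This gives the claims about $u^c$. Analyticity gives $\Lambda>1$ just above $u^c$.

We apply Lemma 2 in the subspace of vectors that are constant on clusters. Let $z=\tanh y^\star$, and let $\phi$ be the inverse near $z$ of $\psi(w)=\operatorname{artanh}w-\alpha uw$. Write $y_j$ for the state of cluster $j$, and put $\zeta=\tanh y_3$ and $c=(1-\alpha)u$.

The first two equilibrium equations give $\tanh y_1=\phi(2\epsilon+c\zeta)$ and $\tanh y_2=-\phi(2\epsilon-c\zeta)$. Both have positive derivative in $\zeta$. The third equation becomes
$$\Phi=u(1-\beta)\zeta+\tfrac12u\beta\big[\phi(2\epsilon+c\zeta)-\phi(2\epsilon-c\zeta)\big]-\operatorname{artanh}\zeta=0 .$$
Its linear coefficient is $\ell_1=u(1-\beta)+u\beta c/\psi'-1$, where $\psi'=1/s-\alpha u$. At $u=U$,
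$$\psi'=\frac1{s(1+t)},\qquad \frac c{\psi'}=r,\qquad \psi''=\frac{2z}{s^2},\qquad\psi'''=\frac{2+6z^2}{s^3}.$$
For fixed $s$, the coefficient $\ell_1$ increases in $u<1/(\alpha s)$ and vanishes at $U$. So it has the sign of $\Lambda-1$. Finally, at $u=U$,
$$\phi'''=\frac{3\psi''^2-\psi'\psi'''}{\psi'^5}=\frac{2B}{s^3\psi'^4},\qquad 
\ell_3=\frac{u\beta c^3\phi'''}6-\frac13=\frac{G-1}3 .\qquad ∎$$

## IV. Conditions for Cascade

We first show that $G$ exceeds $1$ on at most one interval.

**Lemma 3.** *There is $\bar r\in(0,1)$ such that $G>0$ exactly on $(0,\bar r)$. If $M>1$, then $\{G>1\}$ is an interval $(r_1,r_0)$, $G<1$ outside its closure, and $\partial G\le0$ on $[r_0,\bar r)$. If $M=1$, then $G=1$ at only one point.*

*Proof.* We have
$$B=2+6ar-3(1+a)(1-\beta+\beta r)\Big(2r-\frac r{1+ar}\Big).$$
The last two factors are nonnegative, increasing and convex, so $B$ is concave. Since $B(0)=2$ and $B(1)=-1$, the first claim follows.

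By (5), $G=\beta(1+a)r\rho^3B$. By (4), $\partial B=Z(B+1)-(1+\delta)(2+6t-B)$. Hence, on $(0,\bar r)$,
$$\begin{aligned}B\,\partial\log G&=(2-2\delta+Z)B+Z-(1+\delta)(2+6t)\\&=(2-2\delta+Z)(B-2)+2+3Z-6\omega ,\end{aligned}\tag{6}$$
where the second line uses $t(1+\delta)=\omega-\delta$. Concavity of $B$ gives
$$r^2\frac{d^2\log G}{dr^2}\le 3X^2-3Y^2-1-\Big(\frac{\partial B}{B}\Big)^2. \tag{7}$$

We claim that every critical point with $0<G\le1$ is a strict local maximum. At a critical point, $\partial B/B=3\delta-1$. Suppose the left side of (7) is nonnegative there. Then $X^2\ge\frac13$, $\delta>0$, and
$$\delta(1+Y-\delta)\ge\tfrac13 .$$
This last product is at most $(1+Y)^2/4$. It is also at most $2\delta(1-\delta)$, because $X\le1$. It follows that
$$X>\tfrac47,\qquad 1+t=\frac1{1-Y}>\tfrac76,\qquad \delta>\tfrac15,\qquad \rho>1 .$$
The first line of (6), with $Z\le2t$, now gives
$$B\ge\frac{\frac65(2+6t)-2t}{\frac85+2t}\ge\frac32 .$$
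So $G=X(1+t)\rho^2B>\frac47\cdot\frac76\cdot\frac32=1$, which proves the claim.

In particular, $G$ has no local minimum with value in $(0,1]$. Thus $G>1$ strictly between any two points where $G\ge1$. Also, $\partial G(r)>0$ at some $r\in(r_0,\bar r)$ would give such a minimum in $(r_0,r)$. The remaining statements follow. ∎

As $r\to0$, $G$ tends to $0$ if $\beta<1$ and to $\infty$ if $\beta=1$. So $r_1=0$ exactly when $\beta=1$. Let $0<y_0<y_1\le\infty$ correspond to $r_0$ and $r_1$.

A subcritical point need not be the first bifurcation that the neutral branch meets, because $E$ need not be monotone. The next lemma shows that the points just beyond $y_0$ are met first.

**Lemma 4.** *If $M>1$, then $E'>0$ on $[0,y_0]$.*

*Proof.* Put $\theta=\omega/(1+\omega)$. By (4), $d\log U/dy=2\theta\tanh y$. Since $\alpha Us=Y$,
$$2E'=(1-Y)\Big(1-2\theta t\,\frac{1-s}s\Big).$$
This is positive at $y=0$. Suppose it vanishes at a point of $(0,y_0]$. There,
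$$1-s=\frac1{1+2\theta t},\qquad B-2=\frac{6t}{1+\omega+2\omega t}>0. \tag{8}$$
Lemma 3 gives $G\le1$ and $\partial G\le0$ at this point. From (6) and (5), respectively,
$$6\omega\ge2+3Z+(2-2\delta+Z)(B-2), \tag{9}$$
$$\omega/t=\rho+2\theta(\rho-1)(\omega+\rho). \tag{10}$$
In particular, $\omega\ge\frac13+\frac Z2$.

*Case $\delta\ge0$.* Here $\rho\ge1$ and $2\omega\rho^2\le G\le1$. So $\omega\le\frac12$, $\theta\le\frac13$, $\rho<\frac54$ and $t\le\frac14$. The left side of (10) is at least $\frac1{3t}+\frac1{1+2t}\ge2$. The right side is at most $\frac54+\frac23\cdot\frac14\cdot\frac74<2$, a contradiction.

*Case $\delta<0$.* Here $\rho<1$ and $t>\omega>\frac13$. So $Z>\frac25$, which gives $t>\omega>\frac12$ and then $Z>\frac12$. If $\omega\le1$, then (8) gives $B-2>1$, and (9) gives $6\omega>6$, which is impossible. Hence $t>\omega>1$.

Now (10) implies $\rho>2\theta(1-\rho)(\omega+\rho)>1-\rho^2$, so $\rho>\frac35$. Also, (8) implies $\omega B>\frac72$. Therefore $G>\frac72\cdot\frac9{25}>1$, a contradiction. ∎

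Next we decide which complete chains have $M>1$. Write $M=M(a,k)$.

**Proposition 2.** *The equation $M(a,2a)=1$ has a unique solution $a_c$, and $0.5908<a_c<13/22$. A complete chain has $M>1$ if $n\ge a_cm$, and $M<1$ if $n\le a_c(m-1)$.*

*Proof. Step 1: monotonicity.* Put $\xi=kr$ and $L=(1+k)/(1+a)$. Then
$$t=\frac ak\xi,\qquad s=\frac{\xi(1+\xi)}{kL(1+t)},\qquad G=L^2\frac{\xi(1+t)^3}{(1+\xi)^3}B. \tag{11}$$
At fixed $\xi$, and where it is positive, this expression for $G$ increases in each of $L$, $k$ and $a/k$. Hence the continuous function $M(a,2a)$ is strictly increasing.

For a complete chain with fixed $m\ge2$, all three quantities increase with $n$. So $M$ increases with $n$, regarded as a real number greater than $1$.

*Step 2: the constant.* For $k=2a$,
$$G=L^2F_1-\frac LaF_2,\qquad F_1=\frac{4t(1+3t)(1+t)^3}{(1+2t)^3},\qquad F_2=\frac{6t^2(1+t)^2}{1+2t}.$$
These rational functions have the following values, rounded to the digits shown.

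| $t$ | $F_1$ | $F_2$ | $F_1'$ | $F_2'$ |
|---|---|---|---|---|
| 0.260 | 1.054470 | 0.423639 | 4.1811 | 3.3738 |
| 0.262 | 1.062835 | 0.430415 | 4.1841 | 3.4029 |

Let $0.5908\le a\le13/22$. Then $X\le\beta<1/\sqrt3$, so $\log G$ is concave by (7). Also $0.8102<aL<0.8104$, while $F_2'/F_1'$ is below $0.807$ in the first row and above $0.813$ in the second. Thus $G$ has its maximum at some $t\in(0.26,0.262)$.

For $a=13/22$, the first row gives $G>1.00004$. For $a=0.5908$, it gives $G<0.9998$ and $d\log G/dt<0.04$, so $M<0.9998\,e^{0.00008}<1$. This proves the first assertion.

At the maximum for $a=a_c$, we obtain
$$0.26<t_c<0.262,\qquad r_c<0.4435,\qquad 0.387<s_c<0.391,\qquad B_c>1.777. \tag{12}$$

*Step 3: $n\ge a_cm$.* If $m=1$, then $\beta=1$ and $M=\infty$. Otherwise, by Step 1, we may take $n=a_cm$. With $\eta=1/m\le\frac12$, this means $a=a_c-\eta$ and $k=2a_c/(1-\eta)$. At $r=r_c$,
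$$\omega=2t_cR_1,\quad\rho=R_1R_2,\qquad R_1=\frac{1+t_c-r_c\eta}{1+2t_c-\eta},\quad R_2=\frac{1+2a_c-\eta}{1+a_c-\eta}.$$
Use (12) and the inequality $(1-p\eta)/(1-q\eta)\le1-(p-q)\eta$ for $0\le q\le p\le1$. They give
$$\frac{R_1(0)}{R_1(\eta)}\le1-0.3\eta,\qquad \frac{R_2(0)}{R_2(\eta)}\le1-\frac\eta6 .$$
In particular $s\le s_c$, so
$$B\ge B_c-6r_c(1-s_c)\eta\ge B_c(1-0.92\eta).$$
Since $G=1$ at $\eta=0$,
$$G\ge\frac{1-0.92\eta}{(1-0.3\eta)^3(1-\eta/6)^2}.$$
The denominator is convex. It equals the numerator at $\eta=0$ and is smaller at $\eta=\frac12$. Hence $G>1$.

*Step 4: $n\le a_c(m-1)$.* Since $n\ge2$, we have $m\ge5$. By Step 1 we may take $n=a_c(m-1)$. Then $k=2a_c$ and $\frac14<a<a_c$. Fix this $k$, write $G=G(a,r)$, and put $v=1-\beta+\beta r\le(1+r)/2$. We know that $G(a_c,r)\le1$. Since the supremum $M$ is attained, it suffices to show $G(a,r)<1$ for each $r$.

First let $r\ge\frac25$. From $s=rv(1+a)/(1+t)$,
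$$\frac{\partial B}{\partial a}=\frac r{1+2t}\Big[2B+2-3v(1-r)\frac{(1+2t)^2}{(1+t)^2}\Big].$$
For $a\le\frac35$, the subtracted term is at most $\frac32(1-r^2)(1+\frac65r)<2$. So wherever $G>0$,
$$\frac{\partial\log G}{\partial a}>\frac{3r}{1+ar}+\frac{2r}{1+2ar}-\frac2{1+a}\ge0 .$$
The last inequality holds at $r=\frac25$, and its left side increases with $r$. Thus $G(a,r)\ge1$ would force $G(a_c,r)>1$, which is false.

Now let $r\le\frac25$ and $w=1+a$. Then $G=\beta rv^{-3}H$, where
$$H=\frac{(1-r+rw)^3(2-6r+6rw)}{w^2}-\frac{3rv(1-r+rw)^2(1-2r+2rw)}w .$$
Expanding in powers of $w$ gives
$$\frac{\partial^2H}{\partial w^2}=\frac{6(1-r)^2}{w^4}\big[r(1-2r)(4-v)w-(1-r)(6r-2)\big]+12r^4(1-v).$$
Since $(4-v)w\ge3$, the bracket is at least $2-5r\ge0$. So $G$ is convex in $a$, and it remains to show $G(\frac14,r)<1$.

By (3), $G$ increases with $\beta$ where it is positive, so we may raise $k$ to $13/11$. Then $L=96/55$ and
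$$(1+t)^3B=(1+t)^2\big(2+\tfrac98t-\tfrac{161}4t^2-65t^3\big)\le2+\tfrac{41}8t-36t^2<2.19 .$$
As $\xi/(1+\xi)^3\le\frac4{27}$, equation (11) gives $G<(96/55)^2\cdot\frac4{27}\cdot2.19<1$. ∎

We can now state the main theorem. Put
$$\nu=\frac{a_c}{1+2a_c}=0.2708\ldots,\qquad c_-=\frac4{9\sqrt6},\qquad c_+=\frac1{3\sqrt2}.$$

**Theorem 1.** *Consider the CTM on a chain of three clusters.*

*(a) If $M>1$, then*
$$\epsilon_-=E(y_0),\qquad \epsilon_+=\sup_{y<y_1}E(y)$$
*satisfy $0<\epsilon_-<\epsilon_+<\infty$. There is a cascade for every $\epsilon\in(\epsilon_-,\epsilon_+)$ and for no $\epsilon\notin[\epsilon_-,\epsilon_+]$. If $M<1$, no $\epsilon$ gives a cascade. If $M=1$, at most one does.*

*(b) A complete chain has such a window if $n\ge\nu N$. It has no cascade for any $\epsilon$ if $n\le\nu(N-1)$.*

*(c) As $a\to\infty$, uniformly over $\beta\ge\alpha$, the window exists and $\epsilon_\pm\sim c_\pm a^{-3/2}$. In particular, for complete chains with $n/N\to\frac12$,*
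$$\epsilon_\pm\sim c_\pm\Big(\frac{N-2n}{n}\Big)^{3/2},\qquad \frac{\epsilon_+}{\epsilon_-}\to\frac{3\sqrt3}4 .$$

*Proof.* (a) Let $M>1$. Lemma 4 and $E(0)=0$ give $0<\epsilon_-<\epsilon_+$. If $\beta<1$, then $y_1$ is finite, and so is $\epsilon_+$. If $\beta=1$, then $s\ge r^2$ and $U=1/r\ge\cosh y$. So $2E\le y-\alpha\sinh y$, and again $\epsilon_+<\infty$.

By Lemma 4 and the definition of $y^c$:

- if $\epsilon<\epsilon_-$, then $y^c<y_0$;
- if $\epsilon_-<\epsilon<\epsilon_+$, then $y_0<y^c<y_1$;
- if $\epsilon>\epsilon_+$, then $y^c>y_1$ or $y^c=\infty$.

Proposition 1 and Lemma 3 now give the result. They also cover $M\le1$, since a finite $y^c$ determines $\epsilon=E(y^c)$.

(b) The two conditions are equivalent to $n\ge a_cm$ and $n\le a_c(m-1)$. Apply Proposition 2.

(c) Since $\beta\ge\alpha$, we have $\rho\ge1$ and $s\le r$. Using $U\le1/r$ and $1/U=(1-\alpha)/\rho+\alpha s$, we get
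$$\frac1{s+1/a}\le\alpha U\le\frac\alpha s. \tag{13}$$
Put $y=q/\sqrt a$. By (3) and (13), uniformly for $0\le q\le5$,
$$G/a\to6q^2-1,\qquad 2a^{3/2}E\to q-\tfrac23q^3 .$$
Hence $\sqrt a\,y_0\to1/\sqrt6$, and $y_1>5/\sqrt a$ for large $a$. The cubic equals $2c_-$ at $q=1/\sqrt6$. Its maximum is $2c_+$, at $q=1/\sqrt2$. It remains to show that $E<0$ on $[5/\sqrt a,\,y_1)$.

Suppose first that $\cosh^2y\le a$. Then $a^{-1}\cosh^2y<\frac23y^2$. This is immediate for $y>2$, and it follows from $\cosh^22<50/3$ for $y\le2$. By (13),
$$\alpha U\tanh y\ge\frac{\sinh y\cosh y}{1+a^{-1}\cosh^2y}\ge y\,\frac{1+\frac23y^2}{1+a^{-1}\cosh^2y}>y .$$

Suppose instead that $\cosh^2y>a$. Then (13) gives $U>a/2$. Since $\rho\le U$ and $r\le sU$,
$$1<G\le6(1+a)^2U^4\operatorname{sech}^2y .$$
Thus $y=O(\log U)$, whereas $\alpha U\tanh y\ge U/2$ for large $a$. Again $E<0$. ∎

**Remark 1.** For each $N$, part (b) decides every $n$ with at most one exception. Part (a) reduces that case to maximizing the rational function $G$. Part (c) corrects the expectation in [3] that large $n$ and $\epsilon$ suffice: for any fixed $\epsilon>0$, there is no cascade once $n/N$ is close enough to $\frac12$.

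We do not classify the two endpoints $\epsilon_\pm$. Like [3], Theorem 1 concerns the loss of stability of the neutral branch, and it does not exclude a later fold. Theorem 2 below covers all $u$.

## V. General Symmetric Networks

Call a network **symmetric** if it has a weight-preserving automorphism $\sigma$ of order two with $\sigma h=-h$. The biases are otherwise arbitrary. Complete chains are symmetric.

A vector $g$ has even and odd parts $g_e=(g+\sigma g)/2$ and $g_o=(g-\sigma g)/2$. The neutral branch consists of odd equilibria. We use the inner product $\langle g,g'\rangle=\sum_i\pi_ig_ig_i'$, where $\pi$ is the probability vector proportional to the degrees. Then $P$ is self-adjoint, and even vectors are orthogonal to odd ones.

Let $\tau\ge1$ be any constant such that
$$\max g-\min g\le2\tau\|g-Pg\|\quad\text{for all }g. \tag{14}$$
Such a constant exists by connectivity. Since $\Psi$ is monotone and bounded, there is a largest equilibrium $\hat x(u)$.

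**Theorem 2.** *Suppose a symmetric network has $|\mu_i-\frac12|\le\epsilon$ for all $i$, where $\epsilon\le\tau^{-3/2}/2000$. Then $\hat x(u)$ is continuous on $[0,\infty)$ and asymptotically stable for every $u$.*

*Proof.* Let $p,q$ be the even and odd parts of $\hat x$, and let $w,v$ be those of $\tanh\hat x$. Then
$$p=uPw,\qquad q=uPv+h. \tag{15}$$
The least equilibrium is $-\sigma\hat x$, so $p\ge0$. Each $w_i$ has the sign of $p_i$, so connectivity gives $p=0$ or $p\gg0$.

If $p=0$, the equilibrium is unique. The solutions from large positive and negative constant vectors converge to it monotonically, which gives asymptotic stability. Continuity at this $u$ follows by compactness.

If $p\gg0$, then $u>1$, and we will prove $\Lambda(\hat x)<1$. This gives stability. It also gives continuity: every limit point of $\hat x(u')$ as $u'\to u$ is an equilibrium, and it is at least $\hat x(u)$ by the implicit function theorem.

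Put $K=(8\tau)^{-1/2}$, so that $\epsilon<K^3/81$. Write $u=\cosh^2b$ with $b>0$.

If $b\ge K/3$, then $u\tanh b-b\ge\frac23b^3>2\epsilon$. Hence $\Psi(b\mathbf 1)\gg b\mathbf 1$ and $\hat x\gg b\mathbf 1$. So $u\operatorname{sech}^2\hat x_i<1$ for all $i$, and $\Lambda<1$.

Now let $b<K/3$. Then $u<1+K^2/8$ and
$$K-u\tanh K\ge\tfrac13K^3-\tfrac2{15}K^5-\tfrac18K^3>2\epsilon .$$
Since $\|\hat x\|-u\tanh\|\hat x\|\le2\epsilon$, convexity gives $\|\hat x\|<K$.

Suppose that $g=P(cg)+g'$ for a vector $c$ with $\|c-\mathbf 1\|\le K^2$. By (14), $\max g-\min g\le\frac14\|g\|+2\tau\|g'\|$. This has two consequences:

(i) if $g\gg0$ and $g'=0$, then $\min g\ge\frac34\|g\|$;

(ii) if $g$ is odd, then $\|g\|\le\frac87\tau\|g'\|$.

The numbers $w_i$ and $v_i$ equal $p_i$ and $q_i$, respectively, times averages of $\operatorname{sech}^2$ over subintervals of $[-K,K]$. These averages lie in $[1-K^2,1]$. Applying (i) and (ii) to (15) gives
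$$\min p\ge\tfrac34\|p\|,\qquad \|q\|\le\tfrac{16}7\tau\epsilon .$$

Let $S=\operatorname{sech}^2\hat x$. On $[-K,K]$, the second derivative of $\operatorname{sech}^2$ lies in $[-2,-1]$. The error formula for the trapezoid rule therefore gives $w-S_ep\ge p^3/3$. Also,
$$S_o=\tfrac12\big[\operatorname{sech}^2(p+q)-\operatorname{sech}^2(p-q)\big]$$
vanishes when $p=0$ or $q=0$, and its mixed derivative is at most $2$ in absolute value. So $\|S_o\|\le2\|p\|\|q\|$.

Assume $\Lambda\ge1$, and let $e\gg0$ be the Perron vector with $\|e\|=1$. Then $e=P(ce)$ with $c=uS/\Lambda$. Since $1\le\Lambda\le u$, we have $\|c-\mathbf 1\|\le K^2$, and (i) gives $\min e\ge\frac34$. Applying (ii) to $e_o=P(c_ee_o)+P(c_oe_e)$ gives $\|e_o\|\le3\tau\|p\|\|q\|$.

By (15) and self-adjointness, $\langle Se,p\rangle=\Lambda\langle e,w\rangle\ge\langle e,w\rangle$. Therefore
$$0\ge\langle e_e,w-S_ep\rangle-\langle e_o,S_op\rangle\ge\Big(\frac{27}{256}-6\tau\|q\|^2\Big)\|p\|^3 .$$
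This is impossible, because $\tau\|q\|^2\le(16/7)^2\tau^3\epsilon^2<10^{-5}$. ∎

**Remark 2.** Under Theorem 2, a neutral branch that is linearly stable on $[0,u^c)$ coincides there with $\hat x$. Since $x^+\le\hat x$, the response is contained.

The exponent $3/2$ cannot be lowered. In a complete chain, any two rows of $P$ share mass at least $m/(N-1)$. By Dobrushin's standard argument, $P$ contracts $\max g-\min g$ by the factor $1-m/(N-1)$, so (14) holds with $\tau=(N-1)/m$. For $\epsilon$ slightly above $\epsilon_-$, Lemma 4 and Theorem 1 give linear stability on $[0,u^c)$ followed by a cascade. Moreover, $\epsilon_-\tau^{3/2}\to8/(9\sqrt3)$ as $n/N\to\frac12$. We have not optimized the constant $1/2000$.

The constants $c_\pm$ apply well beyond chains. Consider a sequence of symmetric networks with the following properties.

- There is an odd eigenvector $f$ with $Pf=(1-\gamma)f$, $\langle f,f\rangle=1$ and $\|f\|=O(1)$.
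- For all $g\perp\mathbf 1,f$, we have $\|g\|\le\tau'\|g-Pg\|$, where $\tau'\ge1$ and $\gamma\tau'\to0$.

One example is two copies of any connected graph, joined symmetrically by edges whose weights tend to zero.

**Theorem 3.** *Suppose also that $\|h\|=O(\gamma^{3/2})$ and $\langle h,f\rangle/(2\gamma^{3/2})\to\vartheta>0$. Then the following hold far enough along the sequence.*

- *If $\vartheta<c_-$, the response is contained.*
- *If $c_-<\vartheta<c_+$, there is a cascade.*
- *If $\vartheta>c_+$ and $C$ is fixed, the neutral branch is linearly stable for all $u\le1+C\gamma$.*

*Proof.* The eigenvalues of $I-P$ on $\{\mathbf 1,f\}^\perp$ are at least $1/\tau'$, and $f^2-\mathbf 1$ belongs to this space. From $\langle g,g-Pg\rangle=\frac12\sum_{i,j}\pi_iP_{ij}(g_i-g_j)^2$, we get
$$0\le\langle f^4,\mathbf 1\rangle-1\le\tau'\langle f^2,f^2-Pf^2\rangle\le4\|f\|^2\gamma\tau'\to0. \tag{16}$$

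We use a two-mode Lyapunov–Schmidt reduction [12]. Write $u=1+\gamma\lambda$ and $x=\sqrt\gamma\,W$. Decompose $W=p\mathbf 1+qf+\chi$, where $p,q$ are now scalars and $\chi\perp\mathbf 1,f$. Then
$$\frac{\Psi(x)-x}{\gamma^{3/2}}=-\frac{(I-P)W}\gamma+P\big(\lambda W-\tfrac13W^3+O(\gamma)\big)+\frac h{\gamma^{3/2}}. \tag{17}$$
The remainder is holomorphic, and its bound is uniform for bounded complex $W$ and $\lambda$.

The projection onto $\{\mathbf 1,f\}^\perp$ is uniformly bounded in the maximum norm. Setting that component of (17) to zero therefore gives a fixed-point equation on $\|\chi\|\le1$ whose size and Lipschitz constant are $O(\gamma\tau')$. For $(p,q,\lambda)$ in any fixed complex polydisc, it has a unique holomorphic solution $\chi=O(\gamma\tau')$.

With this $\chi$, expression (17) equals $\Phi_1\mathbf 1+\Phi_2f$. By symmetry, $\Phi_1$ is odd in $p$, $\Phi_2$ is even in $p$, and $W$ is an odd vector when $p=0$. By (16),
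$$\Phi_1\to\lambda p-\tfrac13p^3-pq^2,\qquad\Phi_2\to2\vartheta+(\lambda-1)q-\tfrac13q^3-p^2q .$$
Cauchy's estimates give convergence of all derivatives.

For $p=0$ and $\lambda\ge0$, the limit of $\Phi_2$ has a unique positive root $q(\lambda)$. It is simple, has positive derivative in $\lambda$, and tends to infinity. On bounded intervals of $\lambda$ it persists as a branch of odd equilibria. At $\lambda=0$ this branch joins the unique equilibria for $u\le1$, which have $\Lambda<1$ because they are nonzero. It is therefore the neutral branch.

At $p=0$, the vector $e=\partial_pW=\mathbf 1+o(1)$ is positive and satisfies
$$\Psi'(x)e-e=\gamma\,(\partial_p\Phi_1)\mathbf 1 .$$
By the Perron–Frobenius theorem, $\Lambda-1$ has the sign of $\partial_p\Phi_1$. Along the branch,
$$\partial_p\Phi_1\to\lambda-q^2=\frac{q-\frac23q^3-2\vartheta}q .$$
If $\vartheta>c_+$, this limit is always negative, which proves the last claim.

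If $\vartheta<c_+$, the limit is negative at $\lambda=0$ and has a simple first zero, at some $q_c<1/\sqrt2$. There the limit of $\partial_q\Phi_2$ is $-1$, so we can solve $\Phi_2=0$ for $q$. In the limit, at $\lambda=q_c^2$, this gives $q=q_c(1-p^2)+O(p^4)$. Substituting into $\Phi_1$ yields a scalar equation as in Lemma 2, with
$$\ell_3(u^c)\to2q_c^2-\tfrac13 .$$
This number has the sign of $\vartheta-c_-$, and Lemma 2 completes the proof. ∎

## VI. An Example

Take complete chains with $N=100$. Then $\nu(N-1)\approx26.8$ and $\nu N\approx27.1$. Theorem 1(b) excludes a cascade for $n\le26$ and gives a window for $n\ge28$. For $n=27$, formula (3) at $r=\frac25$ gives $G=1.0028\ldots>1$. This proves the threshold $n\ge27$ found numerically in [3].

The table lists rounded numerical values of the endpoints in Theorem 1(a). They are not used in any proof.

| $(N,n)$ | $\epsilon_-$ | $\epsilon_+$ |
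|---|---|---|
| $(11,4)$ | 0.11 | 0.36 |
| $(100,27)$ | 0.31 | 0.35 |
| $(100,45)$ | 0.018 | 0.024 |

The first row is the network simulated in [3], and the value $\epsilon=0.2$ used there lies inside its window. The same disparity gives a contained response in both other rows. It is too small for $n=27$ and too large for $n=45$.
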